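# On the limits of exact formulas for the number of cycles in random commutators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_\tau(t)$ be the generating polynomial of the number of cycles of $[\sigma,\tau]$, where $\tau\in\mathfrak S_M$ is given and $\sigma$ is uniform. Its values at positive integers are moments of Ginibre matrices. We prove that, for a fixed algebraic number $t$, the exact value $P_\tau(t)$ can be computed in polynomial time if $t$ is an integer, and is #P-hard to compute otherwise. The whole polynomial can be computed in polynomial time if $\tau$ has boundedly many distinct cycle lengths, or $O(\log M)$ cycles. Under the counting exponential time hypothesis the bound $O(\log M)$ is optimal, even for cycles of almost equal length.

## 1. Random commutators

### 1.1 General introduction

Write $\mathscr C(\pi)$ for the number of cycles of a permutation $\pi$, and $[\sigma,\tau]=\sigma\tau\sigma^{-1}\tau^{-1}$. For a given $\tau\in\mathfrak S_M$ and a uniform $\sigma$, the law of $\mathscr C([\sigma,\tau])$ is encoded by
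$$P_\tau(t):=\sum_{\sigma\in\mathfrak S_M}t^{\mathscr C([\sigma,\tau])}=M!\;\mathbb E\big(t^{\mathscr C([\sigma,\tau])}\big).$$
The following classical case shows what an exact description of this law can look like.

**Theorem 1** (Zagier [18], Stanley [14]). *If $\tau$ is an $M$-cycle, then*
$$P_\tau(t)=\frac{t(t+1)\cdots(t+M)-t(t-1)\cdots(t-M)}{M+1}.$$

Dubach [4] derived this from a general identity. If $\tau$ has $c_r$ cycles of length $r$, and $G$ is an $N\times N$ matrix of independent standard complex Gaussian variables, then
$$P_\tau(N)=\mathbb E\prod_r|\operatorname{tr}G^r|^{2c_r}.\tag{1.1}$$
He also obtained explicit formulas for two cycles of equal length and for products of $M/2$ disjoint transpositions, and suggested going on to other cycle types, such as products of disjoint $m$-cycles. In each case $P_\tau$ is computed at integers and then continued to all $t$.

We ask how far such formulas can be extended. In the spirit of Wilf [17], we require of a formula only that it can be evaluated in time polynomial in $M$, as those of [4] can. Our lower bounds concern exact values only; for approximations of the law, see [15].

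### 1.2 Results

The input is the permutation $\tau$, so polynomial time means time $M^{O(1)}$. Hardness refers to polynomial-time Turing reductions. If $t$ is algebraic of degree $d$, computing $P_\tau(t)$ means finding its rational coordinates in the basis $1,t,\dots,t^{d-1}$.

Our main result says that the easy points are the matrix dimensions in (1.1), their negatives, and zero.

**Theorem 2.** *Fix an algebraic number $t$. If $t\in\mathbb Z$, then $P_\tau(t)$ can be computed in polynomial time. If $t\notin\mathbb Z$, then computing $P_\tau(t)$ is #P-hard.*

For instance, $\mathbb E\,2^{\mathscr C([\sigma,\tau])}$ is easy, while $\mathbb E\,2^{-\mathscr C([\sigma,\tau])}$ is as hard as the permanent. Similarly, $\mathscr C([\sigma,\tau])$ always has the parity of $M$, but every larger modulus is hard.

**Corollary 3.** *For every fixed $r\ge3$, computing the law of $\mathscr C([\sigma,\tau])$ modulo $r$ is #P-hard. Given $\tau$ and $j$, counting the $\sigma$ with $\mathscr C([\sigma,\tau])=j$ is #P-complete.*

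For quantitative bounds we use the counting exponential time hypothesis #ETH of [3]. It asserts that, for some $\varepsilon>0$, no deterministic algorithm counts the solutions of 3-CNF formulas in $n$ variables in time $O(2^{\varepsilon n})$. The relevant parameter is the number of sub-multisets of the cycle type,
$$D(\tau):=\prod_r(1+c_r).$$

**Theorem 4.** *(i) The polynomial $P_\tau$ can be computed in time $(M\,D(\tau))^{O(1)}$.*

*(ii) Assume #ETH. There is an absolute constant $\delta>0$ such that, for each algebraic $t\notin\mathbb Z$, no algorithm computes $P_\tau(t)$ for all $\tau$ in time $D(\tau)^\delta M^{O(1)}$.*

If $\tau$ has $s$ distinct cycle lengths, then $D(\tau)\le(M+1)^s$. So (i) covers all products of disjoint $m$-cycles, uniformly in $m$. If $\tau$ has $K$ cycles, then $D(\tau)\le2^K$. So (i) also goes from one or two cycles to $O(\log M)$ cycles of arbitrary lengths. Our last theorem shows that this range cannot be enlarged.

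**Theorem 5.** *Assume #ETH, and let $\kappa(M)/\log M\to\infty$. No polynomial-time algorithm computes $P_\tau$ for all $\tau\in\mathfrak S_M$ with at most $\kappa(M)$ cycles. This remains true if the cycle lengths are required to differ from one another by at most $(\log M)^4$.*

The closest earlier lower bounds that we know concern a single character value $\chi^\lambda(\tau)$, where both $\lambda$ and $\tau$ are inputs. Hepler [7] proved that it is #P-hard to compute. Ikenmeyer, Pak and Panova [8] determined the complexity of deciding its vanishing and its sign.

By Fact 6 below, $P_\tau(t)$ is a weighted sum of $\chi^\lambda(\tau)^2$ over *all* $\lambda$. Such a sum need not inherit the hardness of its terms: without weights it is the order of the centralizer of $\tau$, and at a fixed integer it is easy by Theorem 2. The new ingredient is a congruence that isolates one rectangular character from the sum (Lemma 10). For half-integer $t$ it only produces almost square rectangles, whose hardness needs a separate argument (Proposition 13). The form of Theorem 2 is modelled on the dichotomy of Jaeger, Vertigan and Welsh for the Tutte polynomial [9].

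The integer case of Theorem 2 is treated below, and all other proofs are in Section 2.

### 1.3 First elementary facts

We use standard facts on characters from [10] and [12, Chapter 7]. For a partition $\lambda$, let $H_\lambda$ be the product of its hook lengths, and put
$$F_\lambda(t):=\prod_{(i,j)\in\lambda}(t+j-i).$$
The integer $j-i$ is the *content* of the cell $(i,j)$. The rectangle with $a$ rows of length $b$ is written $a\times b$. We write $\mu\cup s^j$ for $\mu$ with $j$ additional parts equal to $s$, and $q\mu$ for $\mu$ with every part multiplied by $q$. The notation $D$ is also applied to cycle types.

**Fact 6.** *We have $P_\tau(t)=\sum_{\lambda\vdash M}\chi^\lambda(\tau)^2F_\lambda(t)$.*

*Proof.* The hook-content formula gives $t^{\mathscr C(\pi)}=\sum_\lambda\chi^\lambda(\pi)F_\lambda(t)/H_\lambda$. Schur's lemma gives $\sum_\sigma\chi^\lambda([\sigma,\tau])=H_\lambda\chi^\lambda(\tau)^2$. ∎

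**Proposition 7.** *For fixed $N\in\mathbb Z$, the value $P_\tau(N)$ can be computed in polynomial time.*

*Proof.* Since $P_\tau(0)=0$ and $P_\tau(-t)=(-1)^MP_\tau(t)$, we may take $N\ge1$. Then $F_\lambda(N)=0$ unless $\lambda$ has at most $N$ rows. There are at most $(M+1)^N$ such diagrams of size at most $M$, and this family is closed under taking subdiagrams. The Murnaghan–Nakayama rule therefore tabulates all the required characters in polynomial time, one cycle of $\tau$ at a time. ∎

We will also use the bead form of that rule. A partition with at most $a$ rows is represented by beads at the positions $\lambda_i+a-i$, for $1\le i\le a$. Removing a rim hook of length $s$ moves a bead down by $s$ to a vacant nonnegative position. The sign of a sequence of moves is the sign of the resulting reordering of the beads.

**Fact 8.** *Let $1\le a'\le a\le b$, let $b'=a'+b-a$, and let $\mu\vdash a'b'$. Then*
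$$\chi^{a\times b}\big(\mu\cup(b+a')^{a-a'}\big)=\pm(a-a')!\;\chi^{a'\times b'}(\mu).$$

*Proof.* The beads start at $b,\dots,b+a-1$. Only the top $a-a'$ of them can move down by $b+a'$. They land at the vacant positions $0,\dots,a-a'-1$ and cannot make such a move again. Thus each of them moves exactly once, in one of $(a-a')!$ orders, and all orders have the same sign. The final configuration represents $a'\times b'$. ∎

## 2. Random matrices and rectangular characters

All our lower bounds come from the number $\operatorname{pm}(\Gamma)$ of perfect matchings of a simple bipartite graph $\Gamma$.

**Theorem 9** (Valiant [16]; Curticapean [2, §1.4]). *Computing $\operatorname{pm}(\Gamma)$ is #P-hard. Under #ETH, there is $\varepsilon_0>0$ such that it cannot be done in time $O(2^{\varepsilon_0k})$, where $k$ is the number of edges.*

We may assume that $\Gamma$ has no isolated vertex and that its two sides have equal size. We may also assume that $k$ exceeds any fixed constant; in particular $k\ge2$. Set
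$$B:=10^4k^3,\qquad X:=\operatorname{pm}(\Gamma)\cdot k!\prod_{v\text{ vertex}}(\deg v-1)!\,.$$
We have $0\le\operatorname{pm}(\Gamma)\le2^k$, and the factorials have no prime factor above $k$. The Chinese remainder theorem therefore gives:

$(\star)$ *From the residues of $X^2$ modulo $2k+1$ distinct primes larger than $k$, one recovers $\operatorname{pm}(\Gamma)$ in polynomial time.*

The next lemma shows that, modulo a suitable prime, the Ginibre moment (1.1) sees only one character.

**Lemma 10.** *Let $p$ be prime, $0<N<p$ and $M=N(p-N)$. Let $R=N\times(p-N)$. Then $p\nmid F_R(N)$, and for every $\tau\in\mathfrak S_M$,*
$$P_\tau(N)\equiv F_R(N)\,\chi^R(\tau)^2\pmod p.$$

*Proof.* If $\lambda$ has $r$ rows, its contents fill the integer interval $[1-r,\lambda_1-1]$, which contains $0$. Hence $p\nmid F_\lambda(N)$ exactly when this interval contains neither $-N$ nor $p-N$. This means $r\le N$ and $\lambda_1\le p-N$. The only such partition of $M$ is $R$, and Fact 6 gives the claim. ∎

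For example, take $p=5$, $N=2$ and $\tau=(12)(34)(56)$. Then $P_\tau(2)=9216$, $F_R(2)=144$ and $\chi^R(\tau)=-3$, so both sides are $1$ modulo $5$.

We now encode $\Gamma$ in a rectangular character, leaving the width of the rectangle free. The marked items below are adapted from Garey and Johnson [5], and the scaling that removes the signs follows [8]. For a set $I$ of indices, we write $\nu(I)=\sum_{i\in I}\nu_i$.

**Lemma 11.** *Given $\Gamma$ and an integer $b\ge B$, one can construct in polynomial time positive integers $\nu_1,\dots,\nu_{3k}$ of sum $kb$ such that:*

*(a) $|\nu_i-b/3|\le100k^3$, and hence $0.32\,b\le\nu_i\le0.35\,b$;*

*(b) for every $I$, either $|\nu(I)-b|\ge k$, or $\nu(I)=b$ and $|I|=3$;*

*(c) exactly $X$ ordered partitions $(I_1,\dots,I_k)$ of $\{1,\dots,3k\}$ have $\nu(I_j)=b$ for all $j$;*

*(d) $\chi^{k\times b}(\nu)=X$.*

*Proof.* Label each side of $\Gamma$ by $1,\dots,n$, where $n\le k$. Create one item for each edge, and $\deg v$ items for each vertex $v$. Mark exactly one item of each vertex. Put $\theta=1$ for marked items and $\theta=0$ for the others. With $h=13k^2$, assign the following weights.

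| kind | item | weight $x$ |
|---|---|---|
| 1 | item of the left vertex $u$ | $h+2u+\theta$ |
| 2 | item of the right vertex $v$ | $2h+2kv-\theta$ |
| 3 | edge $uv$ | $-3h-2u-2kv$ |

There are $k$ items of each kind, and their total weight is zero. Each weight is within $4k^2$ of its leading term $h$, $2h$ or $-3h$. In particular $|x|\le43k^2$.

Consider a triple of total weight zero. Its leading terms must cancel, because $12k^2<h$, so it has one item of each kind. Suppose that these belong to $u'$, $v'$ and $uv$, and that the vertex items have marks $\theta,\theta'$. Then
$$2(u'-u)+2k(v'-v)+\theta-\theta'=0.$$
Parity gives $\theta=\theta'$, and then $|u'-u|<k$ gives $(u',v')=(u,v)$. Thus the triples of weight zero are exactly those made of an edge and one item of each endpoint, either both marked or both unmarked.

In a partition into such triples, the edges that receive marked items form a perfect matching. Each perfect matching arises from $\prod_v(\deg v-1)!$ partitions, by distributing the unmarked items. There are therefore $X$ ordered partitions into triples of weight zero.

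Write $b=L_1+L_2+L_3$ with each $L_j\in\{\lfloor b/3\rfloor,\lceil b/3\rceil\}$. For an item $i$ of kind $j$, put
$$\nu_i=L_j+(k+2)x_i.$$
These numbers sum to $kb$, and (a) holds because $1+43k^2(k+2)\le100k^3$.

By (a), at most two items sum to at most $0.7b$, and at least four items sum to at least $1.28b$. A triple of weight zero has $\nu(I)=b$. For any other triple, the three terms $L_j$ sum to within $2$ of $b$, so $|\nu(I)-b|\ge(k+2)-2$. This proves (b) and (c).

Finally, the Frobenius formula reads
$$\chi^{k\times b}(\nu)=\sum_{\pi\in\mathfrak S_k}\operatorname{sgn}(\pi)\;\#\{(I_1,\dots,I_k):\ \nu(I_j)=b+\pi(j)-j\text{ for all }j\},$$
where $(I_1,\dots,I_k)$ ranges over ordered partitions. Since $|\pi(j)-j|<k$, property (b) leaves only $\pi=\mathrm{id}$. So (d) follows from (c). ∎

### 2.1 Proof of Theorem 4(i): few cycles or few lengths

The upper bound follows from the standard determinantal form of Ginibre averages. Introduce variables $x_r,y_r$ subject to $x_r^{c_r+1}=y_r^{c_r+1}=0$. For multi-indices $0\le\alpha,\beta\le c=(c_r)$, set
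$$e_{\alpha\beta}=\prod_r\frac{x_r^{\alpha_r}y_r^{\beta_r}}{\alpha_r!\,\beta_r!},\qquad\|\alpha\|=\sum_rr\alpha_r.$$
The $e_{\alpha\beta}$ form a $\mathbb Z$-basis of a commutative ring $\mathcal A$ of rank $D(\tau)^2$. Its nonzero structure constants are products of binomial coefficients.

Let $g(z)=\exp\sum_r(x_rz^r+y_r\bar z^r)$, and let $z_1,\dots,z_N$ be the eigenvalues of $G$. By (1.1), $P_\tau(N)$ is the coefficient of $e_{cc}$ in $\mathbb E\prod_ig(z_i)$.

The eigenvalues have density proportional to $\prod_{i<j}|z_i-z_j|^2\prod_ie^{-|z_i|^2}$ [6]. With $\xi$ a standard complex Gaussian variable, Andréief's identity gives
$$\mathbb E\prod_ig(z_i)=\det\Big[\tfrac1{i!}\,\mathbb E\big(\xi^i\bar\xi^jg(\xi)\big)\Big]_{i,j=0}^{N-1}
=\det\Bigg[\sum_{\substack{\alpha,\beta\le c\\ i+\|\alpha\|=j+\|\beta\|}}\frac{(i+\|\alpha\|)!}{i!}\,e_{\alpha\beta}\Bigg]_{i,j=0}^{N-1}.$$
The entries lie in $\mathcal A$. Berkowitz's algorithm [1] computes the determinant with $N^{O(1)}$ ring operations and no division.

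For $1\le N\le M$ we have $0\le P_\tau(N)\le M!\,M^M$, so we may reduce all coordinates modulo $M!\,M^M+1$. Each ring operation then costs $D(\tau)^4M^{O(1)}$. Interpolation from these $M$ values and $P_\tau(0)=0$ gives $P_\tau$. ∎

### 2.2 Proof of Theorem 5: many cycles of almost equal length

Suppose that an algorithm for the restricted family runs in time $O(M^C)$, with $C\ge1$. Fix a small rational $\varepsilon>0$. For large $k$, the interval $[2^{\varepsilon k},2^{\varepsilon k+1}]$ contains $2k+1$ primes, all exceeding $B+k$. They can be found in time $2^{O(\varepsilon k)}$.

For each such prime $p$, apply Lemma 11 with $b=p-k$, and let $\tau$ have cycle type $\nu$. Then $M=k(p-k)$, so $\log_2M\sim\varepsilon k$. The permutation $\tau$ has $3k$ cycles, whose lengths differ by at most $200k^3$. For large $k$,
$$3k\le\kappa(M)\qquad\text{and}\qquad200k^3\le(\log M)^4,$$
so the algorithm computes $P_\tau$.

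By Lemma 10 with $N=k$ and Lemma 11(d), the value $P_\tau(k)$ determines $X^2$ modulo $p$. By $(\star)$, we obtain $\operatorname{pm}(\Gamma)$ in time $2^{O(C\varepsilon k)}$. For small $\varepsilon$ this contradicts Theorem 9. ∎

### 2.3 Proof of Theorem 2: away from the half-integers

Now $t\notin\mathbb Z$ is fixed, and we can no longer choose $N$. We use primes modulo which $t$ becomes an integer. Let $f$ be the primitive minimal polynomial of $t$ over $\mathbb Z$, with degree $d$ and leading coefficient $f_0$. Implied constants may depend on $t$.

**Lemma 12.** *Let $p\nmid f_0$ be prime, and let $0<N<p$ satisfy $f(N)\equiv0\pmod p$. Put $a=\min(N,p-N)$ and $b=p-a$. Let $1\le a'\le a$, $b'=a'+b-a$ and $\mu\vdash a'b'$. Then $\chi^{a'\times b'}(\mu)^2\bmod p$ can be computed in time $p^{O(1)}$ from one value $P_\tau(t)$, where $M\le p^2$ and $D(\tau)\le p\,D(\mu)$.*

*Proof.* Take $\tau\in\mathfrak S_{ab}$ of type $\mu\cup(b+a')^{a-a'}$. The coordinates of $P_\tau(t)$ are the coefficients of the remainder of $P_\tau$ on division by $f$. This division takes place over $\mathbb Z[1/f_0]$, so evaluating the remainder at $N$ gives $P_\tau(N)$ modulo $p$.

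Transposing a diagram changes a character value at most by a sign. Lemma 10 therefore gives $\chi^{a\times b}(\tau)^2$ modulo $p$. Fact 8 finishes the proof, as $p\nmid(a-a')!$. ∎

*Proof of Theorem 2 when $2t\notin\mathbb Z$.* The polynomial $\tilde f(y)=2^df(y/2)$ has integer coefficients. It has no integer root, because $f$ is irreducible and $2t\notin\mathbb Z$. Thus
$$E=f_0\prod_{|j|<2B}\tilde f(j)$$
is a nonzero integer. Since $\log|E|=O(B\log B)$, it has $O(B\log B)$ prime factors.

By Chebotarev's theorem, the primes modulo which $f$ has a root have positive natural density among all primes. At least a constant times $B^2/\log B$ of them lie below $B^2$. For large $k$, exhaustive search therefore finds $2k+1$ such primes $p\le B^2$ that do not divide $E$, together with roots $0\le N<p$.

For each pair $(p,N)$, the integers $2N$, $2N-p$ and $2N-2p$ are roots of $\tilde f$ modulo $p$. Since $p\nmid E$, each has absolute value at least $2B$. In the notation of Lemma 12, this says
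$$a\ge B,\qquad b-a\ge2B.$$
Take $a'=k$, and let $\mu=\nu$ be given by Lemma 11 for the width $b'=k+b-a$. Lemma 12 yields $X^2$ modulo $p$, and $(\star)$ yields $\operatorname{pm}(\Gamma)$. The reduction takes polynomial time. ∎

Since $\nu$ has $3k$ parts, every permutation queried in this proof satisfies
$$M=k^{O(1)},\qquad D(\tau)\le8^k\,k^{O(1)}.\tag{2.1}$$

### 2.4 Proof of Theorem 2: the half-integers

If $t=\pm\Delta/2$ with $\Delta$ odd and positive, every large prime gives $b-a=\Delta$. The wide rectangles of Lemma 11(d) are then out of reach. We replace that statement by the following one, which also covers exact squares.

**Proposition 13.** *Fix an integer $\Delta\ge0$. Given $A$ and $\mu\vdash A(A+\Delta)$ in unary, computing $\chi^{A\times(A+\Delta)}(\mu)^2$ is #P-hard. More precisely, $\operatorname{pm}(\Gamma)$ can be computed in polynomial time from such values with $A=k^{O(1)}$ and $D(\mu)\le8^kk^{O(1)}$.*

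We need two known formulas. The first is due to Littlewood [11]. If $\lambda$ has empty $q$-core and $q$-quotient $(\lambda^0,\dots,\lambda^{q-1})$, then
$$\chi^\lambda(q\rho)=\pm\sum\prod_{r=0}^{q-1}\chi^{\lambda^r}(\rho^r).\tag{2.2}$$
The sum is over all distributions of the labelled parts of $\rho$ into partitions $\rho^r$ with $|\rho^r|=|\lambda^r|$.

The second is due to Stanley [13, Theorem 1 and (7)]. For $\eta\vdash s$ and a permutation $\pi$ of type $\eta$, define
$$W_\eta(a,b):=(-1)^s\sum_{\substack{u,v\in\mathfrak S_s\\uv=\pi}}a^{\mathscr C(u)}(-b)^{\mathscr C(v)}
=(-1)^s\sum_{\lambda\vdash s}\chi^\lambda(\eta)\frac{F_\lambda(a)F_\lambda(-b)}{H_\lambda},\tag{2.3}$$
with $W_\emptyset=1$. Then, for positive integers $a,b$ with $ab\ge s$,
$$\chi^{a\times b}(\eta\cup1^{ab-s})=\frac{(ab-s)!}{H_{a\times b}}\,W_\eta(a,b).\tag{2.4}$$

Suppose that $\eta$ is nonempty. The first sum in (2.3) shows that the polynomial $W_\eta(a,a+1)$ is divisible by $a$, and that $W_\eta(a,a)$ is divisible by $a^2$. It also shows that the coefficient $w(\eta)$ of $a^2$ in $W_\eta(a,a)$ is an integer. In the second sum only hooks contribute to this coefficient, since every other diagram has at least two cells of content zero. As $H_{(i+1,1^j)}=s\,i!\,j!$, we get
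$$w(\eta)=\frac{(-1)^{s-1}}s\sum_{i+j=s-1}i!\,j!\;\chi^{(i+1,1^j)}(\eta).\tag{2.5}$$

*Proof of Proposition 13.* Let $\ell\in[B,2B]$ be prime. Take $\nu$ from Lemma 11 with $b=2\ell-1$, and put $m=kb<\ell^2$. For $I\subset\{1,\dots,3k\}$, write $W_I$ and $w(I)$ for the quantities attached to the parts $(\nu_i)_{i\in I}$. Define
$$S:=\sum_{(I_1,\dots,I_k)}w(I_1)\cdots w(I_k),$$
summed over ordered partitions of $\{1,\dots,3k\}$ into $k$ nonempty sets. We first compute $\pm S$ from almost square characters, and then identify $S$ modulo $\ell$.

*Step 1: a polynomial in two variables.* Let $q>\Delta$ and $a\ge m$, and consider the rectangle $qa\times(qa+\Delta)$. Its beads occupy $qa+\Delta,\dots,2qa+\Delta-1$.

For each residue $0\le r<q$, there are $a$ beads at positions $r+qj$. They have consecutive values of $j$, starting at $a+1$ if $r<\Delta$ and at $a$ otherwise. Hence the $q$-core is empty, and the $q$-quotient consists of $\Delta$ rectangles $a\times(a+1)$ and $q-\Delta$ squares $a\times a$. Denote their sizes by $n_r$, and their total size by $n=qa^2+\Delta a$.

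Apply (2.2) to $\rho=\nu\cup1^{n-m}$. Once the parts of $\nu$ have been distributed as $(I_0,\dots,I_{q-1})$, the parts equal to $1$ can be distributed in $(n-m)!/\prod_r(n_r-\nu(I_r))!$ ways. By (2.4),
$$\chi^{qa\times(qa+\Delta)}(q\rho)=\pm\frac{(n-m)!}{H_{a\times(a+1)}^{\Delta}H_{a\times a}^{\,q-\Delta}}\;Z(q,a),\tag{2.6}$$
where
$$Z(q,a)=\sum_{(I_0,\dots,I_{q-1})}\ \prod_{r<\Delta}W_{I_r}(a,a+1)\prod_{r\ge\Delta}W_{I_r}(a,a)$$
and empty sets are allowed. Group the terms by the number $j$ of nonempty sets among the last $q-\Delta$:
$$Z(q,a)=\sum_{j=0}^{3k}\binom{q-\Delta}{j}Y_j(a).\tag{2.7}$$
Here $Y_j$ is the same sum with $\Delta+j$ sets, of which the last $j$ must be nonempty. It does not depend on $q$, has degree at most $2m$, and is divisible by $a^{2j}$. In particular, $Z$ is a polynomial in $q$ and $a$.

Consider the coefficient of $q^ka^{2k}$ in (2.7). Terms with $j<k$ have too small a degree in $q$, and terms with $j>k$ are divisible by $a^{2k+2}$. Within $Y_k$, a term is divisible by $a^{2k+1}$ unless its first $\Delta$ sets are empty. Therefore
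$$[q^ka^{2k}]\,Z=S/k!\,.\tag{2.8}$$

*Step 2: interpolation.* By (2.6), the squared characters give the values of $Z^2$ on the grid
$$\Delta<q\le\Delta+6k+1,\qquad m\le a\le5m.$$
All these queries have $A=qa=k^{O(1)}$ and $D(q\rho)\le8^k(n+1)$. The degrees of $Z^2$ are at most $6k$ in $q$ and $4m$ in $a$, so interpolation recovers $Z^2$.

We then recover $\pm Z$ in polynomial time. Indeed, the substitution $q=a^{2m+1}$ keeps the monomials of $Z$ distinct, and the square root of a univariate polynomial is found one coefficient at a time, from the top. By (2.8), we now know $S^2$.

*Step 3: reduction modulo $\ell$.* Let $s=\nu(I)$. We claim that $\ell\mid w(I)$ whenever $s>2\ell$. There are two cases in (2.5).

- If $\ell\nmid s$, each term has $\max(i,j)\ge\ell$, so $\ell\mid i!\,j!$.
- If $\ell\mid s$, then $i+j\ge3\ell-1$. Thus $\lfloor i/\ell\rfloor+\lfloor j/\ell\rfloor\ge2$ and $\ell^2\mid i!\,j!$. On the other hand $\ell^2\nmid s$, because $s\le m<\ell^2$.

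This proves the claim. The value $s=2\ell=b+1$ is excluded by Lemma 11(b). So a term of $S$ that is nonzero modulo $\ell$ has $\nu(I_j)\le b$ for all $j$. The total is $kb$, so every $I_j$ has sum exactly $b$ and is a triple.

Let $\eta=(\eta_1,\eta_2,\eta_3)$ be the parts in such a triple. As $s=2\ell-1$, only $i=j=\ell-1$ survives in (2.5) modulo $\ell$. Wilson's theorem gives
$$w(\eta)\equiv-\chi^{(\ell,1^{\ell-1})}(\eta)\pmod\ell.$$
The hook characters are those of the exterior powers of the standard representation, so
$$\sum_j\chi^{(s-j,1^j)}(\eta)(-x)^j=\frac{(1-x^{\eta_1})(1-x^{\eta_2})(1-x^{\eta_3})}{1-x}.$$
By Lemma 11(a), each $\eta_i$ is less than $\ell$, and any two of them sum to more than $\ell$. The coefficient of $x^{\ell-1}$ is thus $1-3=-2$. Since $\ell-1$ is even, $w(\eta)\equiv2\pmod\ell$.

Lemma 11(c) now gives
$$S\equiv2^kX\pmod\ell.$$
We have computed $X^2$ modulo $\ell$. For large $k$ there are $2k+1$ primes in $[B,2B]$, and $(\star)$ concludes the proof. ∎

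*Proof of Theorem 2 when $t=\pm\Delta/2$.* Let $A\ge1$ and $\mu\vdash A(A+\Delta)$. For every prime $p\ge2A+\Delta$, the integer $N=(p+2t)/2$ is a root of $f(y)=2y-2t$ modulo $p$. It gives $a=(p-\Delta)/2\ge A$ and $b-a=\Delta$. Lemma 12 with $a'=A$ therefore yields $\chi^{A\times(A+\Delta)}(\mu)^2$ modulo $p$.

This square is at most $|\mu|!$. It is thus determined by its residues modulo the first $|\mu|^2$ such primes, all of which have size polynomial in $A$. Proposition 13 completes the reduction, and all queries again satisfy (2.1). Together with Proposition 7 and Section 2.3, this proves Theorem 2. ∎

The two remaining statements follow from these reductions.

*Proof of Theorem 4(ii).* For every algebraic $t\notin\mathbb Z$, the reduction runs in polynomial time and its queries satisfy (2.1). An algorithm running in time $D(\tau)^\delta M^{O(1)}$ would compute $\operatorname{pm}(\Gamma)$ in time $2^{3\delta k}k^{O(1)}$. With $\delta=\varepsilon_0/4$, this contradicts Theorem 9. ∎

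*Proof of Corollary 3.* The law modulo $r$ determines $P_\tau(e^{2\pi i/r})$, and $e^{2\pi i/r}\notin\mathbb Z$ for $r\ge3$. The counts for $j=1,\dots,M$ determine all of $P_\tau$, so computing them is #P-hard too. That problem is in #P, with $\sigma$ as the witness. ∎

**Remark 14.** In terms of $M$ alone, a gap remains. Each sub-multiset of the cycle type is a partition of an integer at most $M$. Hence $D(\tau)=e^{O(\sqrt M)}$, and Theorem 4(i) computes $P_\tau$ in time $e^{O(\sqrt M)}$. Running the argument of Section 2.2 with primes in $[2B,4B]$ gives $M=O(k^4)$, which under #ETH excludes time $O(e^{cM^{1/4}})$ for some $c>0$. We do not know the correct exponent between $1/4$ and $1/2$.
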